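# On the Number of Frequency Bands Needed to Learn the Conditional Independence Graph of a Multi-Attribute Gaussian Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain graph estimators often compress a time series into $M$ band-averaged periodograms. We ask how large $M$ must be for these matrices to determine the conditional independence graph (CIG) of a Gaussian vector autoregression of order $L$, with $p$ nodes and $m$ attributes per node. For $L=1$, two bands determine the whole model in every dimension, with a dimension-free stability bound. For every $L\ge2$, the number of bands needed is of order $Lmp$, wherever the band edges are placed. With fewer bands no estimator based on them is consistent over the class, and with enough attributes the empty and complete graphs have identical band averages. The failure persists for any finite family of piecewise polynomial smoothing windows. We also give a dimension-free sufficient condition in terms of the relative variation of the spectrum, and show that it is sharp up to a constant even for graphs of degree at most six.

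## I. INTRODUCTION

A graphical model for a stationary Gaussian time series records which component series remain dependent once all the others are known. Its edges are the off-diagonal entries of the inverse power spectral density (PSD) that do not vanish identically [2]. In a multi-attribute model each of the $p$ nodes carries $m$ scalar series, and entries are replaced by $m\times m$ blocks.

Tugnait [1] estimates such graphs by penalized likelihood. The method splits the frequency axis into $M$ bands and averages the periodogram over each. Every later step sees the data only through these $M$ matrices. The theory in [1] lets $M$ grow and treats the PSD as constant on each band. The experiments use vector autoregressions VAR($L$), $1\le L\le4$, whose spectra are not piecewise constant. There $M$ is held between 2 and 6 as the sample size grows, and in the comparison of different $M$, two bands perform best.

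This raises a question that precedes any choice of penalty. *How many band averages are needed to determine the graph of a VAR($L$) process?*

A parameter count suggests $L+1$, in any dimension. We show that this is correct for $L=1$, and too small by a factor of order $mp$ for every $L\ge2$.

### A. RELATED WORK

Guarantees for frequency-domain graph estimators rely on smoothing windows that are narrow relative to the variation of the spectrum [1], [3]–[6]. They do not describe what a fixed set of bands retains, and we know of no earlier answer to our question.

The autocovariances at lags $0,\dots,L$ determine a VAR($L$) model [7], which underlies parametric graph fitting [8]. Convexity gives uniqueness in more general moment problems where the model family is dual to the measured moments [9]. Band indicators are not dual to autoregressions in this sense. Identification from other incomplete information has been studied for mixed-frequency observations [10], and for weighted spectral integrals when the coefficient matrices share an eigenbasis [11].

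For a complex scalar first-order model, the band integrals are harmonic measures of arcs. Uniqueness is then classical, and belongs to the circle of results around the Radó–Kneser–Choquet theorem [12]. Our Theorem 1 is a matrix counterpart. Its proof combines two borrowed tools: averaging a derivative over a convex image, as in [13], and the operator Poisson kernel [14]. Lemma 3 is an elementary form of the degree bounds for polynomial null spaces in systems theory [15].

### B. OUR CONTRIBUTIONS

Theorem 1 shows that two bands suffice at first order. Theorem 2 determines the required number at all higher orders, up to an absolute constant. Theorem 3 extends the failure to general smoothing windows. Theorem 4 shows how much spectral regularity removes the dependence on dimension. By Lemma 1, the results for bands decide whether a consistent graph estimator exists.

### C. OUTLINE AND NOTATION

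Sec. II formulates the problem, Sec. III states the results, and Sec. IV gives examples. All proofs are in the Appendix.

We write $N=mp$, $\iota=\sqrt{-1}$ and $z=e^{-\iota2\pi f}$, and assume $p\ge2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a square matrix, $\Re X=(X+X^H)/2$ and $\Im X=(X-X^H)/(2\iota)$. A *channel* is a scalar component series. A polynomial or rational function is *real* if its coefficients are real. Positive constants $c,C$ may change from line to line.

## II. SYSTEM MODEL

Consider the stable autoregression
$$x(t)=\sum_{j=1}^LA_jx(t-j)+w(t)\in\mathbb R^N,$$
where the $w(t)$ are i.i.d. zero-mean Gaussian with covariance $\Sigma_w\succ0$. Let $\mathcal V_L$ be the set of PSDs $S(f)$ of such processes. By the matrix Fejér–Riesz theorem [16], $S\in\mathcal V_L$ if and only if
$$S^{-1}(f)=\sum_{|j|\le L}X_jz^j\succ0\ \text{ for all }f,\qquad X_{-j}=X_j^\top\in\mathbb R^{N\times N}.\tag{1}$$
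Two distinct nodes are joined in the CIG when their $m\times m$ block of $S^{-1}$ is not identically zero. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme eigenvalues of $S(f)$ over all $f$, and put $\kappa=\beta_{\max}/\beta_{\min}$.

### A. PROBLEM FORMULATION

Fix edges $0=\nu_0<\nu_1<\dots<\nu_M=1/2$ and bands $I_k=(\nu_{k-1},\nu_k)$. The *band averages* are
$$\bar S_k=\frac1{|I_k|}\int_{I_k}S(f)\,df,\qquad k=1,\dots,M.$$
Given $n$ observations, let $d_x(f)=n^{-1/2}\sum_{t=0}^{n-1}x(t)z^t$. Let $\hat S_k$ be the average of $d_x(f)d_x(f)^H$ over the frequencies $f=j/n$ in $I_k$. For equal bands these are the statistics of [1], up to rounding of the band edges.

We say that the bands *determine the model*, or *determine the graph*, if any two members of $\mathcal V_L$ with the same band averages are equal, or have the same CIG. Let $M^*(L,m,p)$ be the least $M$ for which some choice of bands determines the graph.

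**LEMMA 1.** Fix $L,m,p$ and the bands. The bands determine the graph if and only if some estimator depending only on $n,\hat S_1,\dots,\hat S_M$ returns the true CIG with probability tending to one, for every $S\in\mathcal V_L$. $\bullet$

## III. THEORETICAL ANALYSIS

The covariance $R_0=\mathbb E\{x(t)x(t)^\top\}=\sum_k|I_k|(\bar S_k+\bar S_k^\top)$ is a function of the band averages. For $L=1$ define the whitened quantities
$$A=R_0^{-1/2}A_1R_0^{1/2},\qquad T_k=R_0^{-1/2}\bar S_kR_0^{-1/2}.$$
We have $I-AA^\top=R_0^{-1/2}\Sigma_wR_0^{-1/2}$, $\Sigma_w\succeq\beta_{\min}I$ and $R_0\preceq\beta_{\max}I$. Hence $\|A\|^2\le1-1/\kappa$.

**THEOREM 1 (First Order).** Let $L=1$. Any $M\ge2$ bands determine the model, and $M^*(1,m,p)=2$. Moreover, if $M\ge2$ and two models satisfy $\|A\|,\|\tilde A\|<r<1$, then
$$\|A-\tilde A\|_F\le C\max_k\|T_k-\tilde T_k\|_F,\tag{2}$$
where $C$ depends only on $r$ and $\nu_1$. $\bullet$

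**REMARK 1.** The graph cannot simply be read from $\bar S_k^{-1}$. Take $x_1=w_1$, $x_2(t)=x_1(t-1)+w_2(t)$ and $x_3(t)=x_2(t-1)+w_3(t)$, with $\Sigma_w=I$. Nodes 1 and 3 are not adjacent. Yet $[\bar S_k^{-1}]_{31}$ is a nonzero multiple of $\langle z\rangle^2-\langle z^2\rangle$, where $\langle\cdot\rangle$ averages over $I_k$. This has modulus $(\sin u/u)(\sin u/u-\cos u)>0$, with $u=\pi|I_k|$. $\Box$

**THEOREM 2 (Higher Orders).** Let $L\ge2$.

(i) Any $M>(2mp-1)L$ bands determine the model.

(ii) No choice of $M$ bands determines the graph if
$$M\le L\qquad\text{or}\qquad 2M-1\le(L-1)\big(m(p-1)-1\big).$$
Consequently
$$\frac{Lmp}{10}\le M^*(L,m,p)\le2Lmp.\tag{3}$$

(iii) Fix any $M$ bands and put $d=1+\lceil(2M-1)/(L-1)\rceil$. If $m\ge d+1$, some model with the empty graph and some model with the complete graph have the same band averages. If $m\ge s(d+1)$ for an integer $s\ge1$, one list of band averages is compatible with every graph of maximum degree at most $s$. $\bullet$

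**REMARK 2.** These are worst-case statements. At white noise, the differential of the map $S^{-1}\mapsto(\bar S_k)$ is minus the band-averaging map. It is injective when $M>L$, by the zero count in the proof of (i). The models whose CIG lies within a given graph form a convex set containing white noise, and the map is analytic. So almost every model with a given graph is *locally* determined by $L+1$ bands. $\Box$

One might hope that tapered or overlapping windows avoid the failure. Let $w_1,\dots,w_M$ be real integrable functions on $[-1/2,1/2]$. Let $\mathcal W$ be the complex span of the functions $w_k(f)$ and $w_k(-f)$.

**THEOREM 3 (General Windows).** Let $L\ge2$. Suppose that no nonzero $w$ has $w,zw,\dots,z^{L-1}w$ all in $\mathcal W$. Then, whenever $m(p-1)$ is large enough, two members of $\mathcal V_L$ with different CIGs have the same integrals $\int w_kS\,df$, $k=1,\dots,M$. $\bullet$

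**REMARK 3.** The hypothesis holds for every finite family of piecewise polynomial windows, such as rectangular, triangular or spline windows. Indeed, $e^{-\iota2\pi f}$ is not a rational function of $f$ on any interval. In general, a family that works in all dimensions must contain in its span $L$ consecutive modulations of one nonzero window, as the autocovariance windows do. $\Box$

Finally, we replace dimension by regularity. For $S\in\mathcal V_L$, let $\Lambda(S)$ be the least $\Lambda\ge L$ such that
$$S(f)\preceq(1+\Lambda|f-f'|)^4\,S(f')\qquad\text{for all real }f,f'.\tag{4}$$
This quantity is unchanged by invertible linear transformations of $x(t)$.

**THEOREM 4 (Dimension-Free Threshold).** There are absolute constants $c,C$ with the following properties.

(i) If every band has width at most $c/\Lambda(S)$, no other member of $\mathcal V_L$ has the band averages of $S$. Also $\Lambda(S)\le2\pi L\sqrt\kappa$, so $M\ge CL\sqrt\kappa$ equal bands suffice.

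(ii) Take $M$ equal bands with $M\ge L\ge2$, and let $m=1$ and $p=\lceil2M/\lfloor L/2\rfloor\rceil+2$. There are $S,\tilde S\in\mathcal V_L$ with the same band averages and different CIGs, such that $\Lambda(S)\le CM$. Both have maximum degree at most six and $\kappa\le C(M/L)^4$. $\bullet$

Part (i) places no regularity condition on the competing model. Part (ii) shows that its dependence on $\Lambda$ has the correct order.

## IV. EXAMPLES

### A. A SIX-NODE MODEL

Take $L=2$ and two equal bands. Put
$$B=\begin{bmatrix}-4z&5&0&0&0\\z^2&-2z&1&0&0\\0&z^2&-2z&1&0\\0&0&z^2&-2z&1\\0&0&0&3z^2&-2z\end{bmatrix},\qquad 
g=\frac1{4\sqrt2}\begin{bmatrix}5z^{-5}-z^{-1}\\4z^{-4}\\3z^{-3}+z\\2z^{-2}+2z^2\\z^{-1}+3z^3\end{bmatrix}.$$
The matrix $B$ is invertible on the unit circle, and $Bg=(1,0,0,0,1)^\top/\sqrt2$. By Lemma 2 in the Appendix,
$$S_\theta=\begin{bmatrix}(B^HB)^{-1}&\theta g\\\theta g^H&1\end{bmatrix}\in\mathcal V_2,\qquad0\le\theta<1.$$
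Each entry of $g$ is a multiple of $z\frac{d}{dz}[z^j(z^4-1)]$ for some $j$, so it integrates to zero over both bands. The band averages therefore do not depend on $\theta$.

For $\theta=0$, node 6 is isolated. For $\theta>0$ it is joined to nodes 1, 2, 4 and 5. Its squared multiple coherence with the other nodes is $\theta^2$ at every frequency, so the hidden dependence can be arbitrarily strong.

### B. THE DIMENSIONS USED IN [1]

For $m=4$ and $p=64$, two bands determine every VAR(1) graph. By Theorem 2, determining every VAR(2) graph takes at least 127 bands, and every VAR(3) graph at least 252. This concerns the whole model class. It does not assert that the particular models simulated in [1] are ambiguous.

## V. CONCLUSIONS

The number of bands needed to determine the CIG of a multi-attribute VAR($L$) process is of order $1+(L-1)mp$, and equals two when $L=1$. For $L\ge2$ and unrestricted dimension, the number of equal bands needed is of the order of the relative spectral variation $\Lambda$.

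Three points remain open. We have not found the leading constant in (3). If only $\kappa$ is bounded, Theorem 4 places the threshold between orders $L\kappa^{1/4}$ and $L\kappa^{1/2}$, and we have not closed this gap. We also do not know how many bands determine a typical model globally, rather than locally as in Remark 2.

## APPENDIX

### A. PROOF OF LEMMA 1

Constants here may depend on the model and the bands. Let $Z_n=\sqrt n(\hat S_k-\bar S_k)_{k\le M}$, viewed in the real Euclidean space of $M$-tuples of Hermitian matrices. The autocovariances decay geometrically, so $\mathbb E\hat S_k=\bar S_k+O(1/n)$.

For $0<j<n/2$, the real and imaginary parts of $\sqrt2\,d_x(j/n)$ are orthonormal coordinates of the data. For a unit tuple $\Xi$, the quadratic form $\sqrt n\sum_k\operatorname{tr}(\Xi_k\hat S_k)$ therefore has operator norm at most $C/\sqrt n$ and Frobenius norm in $[c,C]$. The covariance matrix of the data has spectrum in $[\beta_{\min},\beta_{\max}]$. Diagonalizing gives
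$$\langle\Xi,Z_n\rangle=\sum_j\mu_j(\xi_j^2-1)+O(n^{-1/2}),\qquad\max_j\mu_j^2\le\frac Cn,\qquad c\le\sum_j\mu_j^2\le C,\tag{5}$$
with independent standard Gaussian $\xi_j$. In particular, $Z_n$ is bounded in probability.

Suppose the bands determine the graph. We use an enumeration argument as in [17]. Write $\mathcal V_L$ as a union of compact sets $\mathcal K_1,\mathcal K_2,\dots$, on each of which the CIG is constant. Return the graph of the first $\mathcal K_j$ containing a model whose band averages are within $n^{-1/3}$ of $(\hat S_k)$, and any graph if there is none.

Let $j_0$ be the first index whose set of band averages contains the true ones. The earlier sets of band averages are compact, hence at positive distance from the truth. So $j_0$ is selected with probability tending to one, and its graph is the true one.

Conversely, suppose two models with different graphs have equal band averages. Then $Z_n$ is the same statistic under both. Pass to a subsequence on which both of its covariance matrices converge. By (5), $Z_n$ has a nondegenerate Gaussian limit under each model. Concavity of the logarithm gives
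$$\big|\mathbb Ee^{\iota t\langle\Xi,Z_n\rangle}\big|=\prod_j(1+4t^2\mu_j^2)^{-1/4}\le(1+Ct^2/n)^{-cn}.$$
The right side decreases in $n$, and is integrable over the space of tuples for large $n$. Fourier inversion and Scheffé's lemma give convergence in total variation. The two limits are mutually absolutely continuous, so no test has both error probabilities tending to zero. $\blacksquare$

### B. PROOF OF THEOREM 1

For $\|A\|<1$ define the operator Poisson kernel
$$P_A(z)=I+\sum_{j\ge1}\big(A^jz^j+(A^H)^jz^{-j}\big)=(I-zA)^{-1}(I-AA^H)(I-zA)^{-H}\succ0.$$
This is the PSD of the whitened process. Put $\zeta_k=e^{-\iota2\pi\nu_k}$ and
$$h_k(w)=\ln(1-\zeta_kw)-\ln(1-w),\qquad|w|<1.$$
Termwise integration gives
$$\int_0^{\nu_k}\frac{wz}{1-wz}\,df=\frac{h_k(w)}{2\pi\iota},\qquad\int_0^{\nu_k}P_A\,df=\nu_kI+\frac1\pi\Im h_k(A).\tag{6}$$
Let $G=h_M(A)-h_M(\tilde A)$ and $H=h_1(A)-h_1(\tilde A)$. With $\varepsilon=\max_k\|T_k-\tilde T_k\|_F$, (6) yields
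$$\|\Im G\|_F\le\pi\varepsilon/2,\qquad\|\Im H\|_F\le\pi\varepsilon/2.\tag{7}$$

*Scalar divided differences.* Since $\zeta_M=-1$, the function $h_M$ maps the unit disk conformally onto the convex strip $|\operatorname{Im}u|<\pi/2$. The ratio
$$\frac{h_1'(w)}{h_M'(w)}=\frac{(1-\zeta_1)(1+w)}{2(1-\zeta_1w)}$$
is a Möbius map sending $-1,1,\bar\zeta_1$ to $0,1,\infty$. Its value at zero has imaginary part $\frac12\sin2\pi\nu_1>0$. So it maps the disk onto the upper half-plane.

For $v,w$ in the disk, let $\gamma_t=h_M^{-1}\big(th_M(v)+(1-t)h_M(w)\big)$, and define
$$\psi(v,w)=\int_0^1\frac{h_1'(\gamma_t)}{h_M'(\gamma_t)}\,dt,\qquad\chi(v,w)=\int_0^1\frac{dt}{h_M'(\gamma_t)}.$$
Both are holomorphic on the bidisk. We have $\operatorname{Im}\psi>0$, and $|\chi|\le1$ because $1/h_M'(w)=(1-w^2)/2$. By the chain rule,
$$h_1(v)-h_1(w)=\psi\cdot\big(h_M(v)-h_M(w)\big),\qquad v-w=\chi\cdot\big(h_M(v)-h_M(w)\big).\tag{8}$$

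*Passage to matrices.* For $\phi(v,w)=\sum\phi_{jk}v^jw^k$ holomorphic on the bidisk, put $\phi[X]=\sum\phi_{jk}A^jX\tilde A^k$. Products of functions correspond to compositions. Applying (8) to $X=I$ gives
$$H=\psi[G],\qquad A-\tilde A=\chi[G].$$
Comparing Fourier coefficients shows that
$$\phi[X]=\int_0^1\!\!\int_0^1\phi(r\bar z_1,r\bar z_2)\,P_{A/r}(z_1)\,X\,P_{\tilde A/r}(z_2)\,df_1\,df_2.$$
For each $(z_1,z_2)$, the form $\operatorname{tr}\big(Y^HP_{A/r}(z_1)XP_{\tilde A/r}(z_2)\big)$ is an inner product, and its integral is $\operatorname{tr}(Y^HX)$. By positivity and the Cauchy–Schwarz inequality,
$$\operatorname{Im}\operatorname{tr}(X^H\phi[X])\ge(\min\operatorname{Im}\phi)\|X\|_F^2,\qquad\|\phi[X]\|_F\le(\max|\phi|)\|X\|_F,$$
where the extrema are over $|v|=|w|=r$.

Let $a=\min\operatorname{Im}\psi>0$ and $b=\max|\psi|$. Both depend only on $r$ and $\nu_1$. Using (7),
$$a\|G\|_F^2\le\operatorname{Im}\operatorname{tr}(G^HH)=\operatorname{tr}(\Re G\,\Im H)-\operatorname{tr}(\Im G\,\Re H)\le\frac{\pi(1+b)\varepsilon}2\|G\|_F.$$
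Since $\|A-\tilde A\|_F\le\|G\|_F$, this proves (2). The pair $(R_0,A)$ determines the model, so any two or more bands do.

*Necessity of $M>L$.* We prove this for every $L\ge1$. The positive cosine polynomials $q$ of degree at most $L$ form an open subset of $\mathbb R^{L+1}$. If $M\le L$, the continuous map from $q$ to the band averages of $1/q$ is not injective, by invariance of domain. Take $q_1\ne q_2$ with the same image, and let $U$ be the plane rotation by $\pi/4$.

The inverse PSDs $q_1I_2$ and $U\operatorname{diag}(q_1,q_2)U^\top$ give the same band averages, and only the first is diagonal. Place these two channels in different nodes, and let all other channels be independent white noise. The two graphs differ. $\blacksquare$

### C. PROOFS OF THEOREMS 2 AND 3

Call a real rational vector $g(z)$ *admissible* if
$$B(z)g(z)=z^\sigma e$$
for some $\sigma\in\{0,1\}$, some nonzero constant real vector $e$, and some real polynomial matrix $B$ of degree at most $L$ with full column rank on $|z|=1$. Rescaling $g$, we take $\|e\|=1$. Put $P=B^HB$.

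**LEMMA 2.** Let $g$ be admissible, and let $\Theta$ be real symmetric with $\|\Theta\|<1$. Then
$$S_\Theta=\begin{bmatrix}I\otimes P^{-1}&\Theta\otimes g\\\Theta\otimes g^H&I\end{bmatrix}$$
is a VAR($L$) spectrum. With $Q=(I-\Theta^2)^{-1}$ and $b=Pg\ne0$,
$$S_\Theta^{-1}=\begin{bmatrix}I\otimes P+\Theta Q\Theta\otimes bb^H&-\Theta Q\otimes b\\-Q\Theta\otimes b^H&Q\end{bmatrix}.\quad\bullet\tag{9}$$

*Proof.* We have $g^HPg=1$, so the Schur complement of the upper left block is $I-\Theta^2\succ0$. Block inversion gives (9). Since $b=z^\sigma B^He$ and $bb^H=B^Hee^\top B$, the matrix (9) has the form (1). $\blacksquare$

If $g$ integrates to zero over every band, the band averages of $S_\Theta$ do not depend on $\Theta$. We now construct such vectors.

Let $\mathcal P_D$ denote the real polynomials of degree less than $D$. Call a subspace $\mathcal N\subseteq\mathcal P_D$ *full* if
$$\mathcal N+z\mathcal N+\dots+z^{L-1}\mathcal N=\mathcal P_{D+L-1}.$$

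**LEMMA 3.** Let $L\ge2$, and let the vector $u(z)$ list a basis of a full subspace of $\mathcal P_D$. Let $q$ be a real polynomial of degree at most $D$ with no zeros on $|z|=1$. Then $g=zu/q$ is admissible. $\bullet$

*Proof.* Put $v=(1,z,\dots,z^{D-1})^\top$ and write $u=Hv$ with $H$ constant. Fullness gives a real polynomial matrix $G$ and row $r$, of degree at most $L-1$, with $Gu=v$ and $ru=q$. The second identity is where $L\ge2$ is used.

Let $G_j$ be the rows of $G$. Form $B$ by stacking $r$, the rows $G_{j+1}-zG_j$, and $I-HG$. Then $Bg=z(1,0,\dots,0)^\top$.

Suppose $B(z)x=0$ with $|z|=1$. The second group of rows gives $Gx=\gamma v$ for a scalar $\gamma$. The third gives $x=HGx=\gamma u$. The first gives $\gamma q(z)=0$, so $x=0$. $\blacksquare$

**LEMMA 4.** For any $M$ bands, there is an admissible vector of length $d=1+\lceil(2M-1)/(L-1)\rceil$ that integrates to zero over every band. $\bullet$

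*Proof.* Put $D=L(d-1)+1$, so that $D-d\ge2M-1$. For $a\in(0,1)^D$ and $y\in\mathbb R^D$ define
$$q(z)=\prod_j(1-a_jz),\qquad u_y(z)=q(z)\sum_j\frac{y_ja_j}{1-a_jz}\in\mathcal P_D.$$
By (6), $zu_y/q$ integrates to zero over every band if $\sum_jy_jh_k(a_j)=0$ for all $k$. Since $h_M(a_j)$ is real, this is the system
$$\sum_jy_j\,\varphi(a_j)=0,\tag{10}$$
where $\varphi\in\mathbb R^{2M-1}$ lists $h_M$ and the real and imaginary parts of $h_1,\dots,h_{M-1}$. By Lemma 3 it suffices to find $d$ solutions $y$ for which the $u_y$ span a full subspace.

Let $Y=[Y_1,Y_2]$ be a real $(D-d)\times D$ matrix, with $Y_1$ square. The $d$ columns of
$$\begin{bmatrix}-\operatorname{adj}(Y_1)Y_2\\\det(Y_1)I_d\end{bmatrix}$$
lie in $\ker Y$. Since $D+L-1=Ld$, fullness of the corresponding span is the nonvanishing of an $Ld\times Ld$ determinant $\Pi(a,Y)$, which is a polynomial in $(a,Y)$.

This polynomial is nonzero. For distinct $a_j$, the map $y\mapsto u_y$ is an isomorphism, and the kernels of matrices $Y$ with $Y_1$ invertible are dense among $d$-dimensional subspaces. Fullness is an open condition, and it holds for $\operatorname{span}\{1,z^L,\dots,z^{L(d-1)}\}$.

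Next, no nonzero polynomial vanishes on the curve $\{(t,\varphi(t)):0<t<1\}$. To see this, note that $\varphi(t)$ is an invertible linear image of the functions
$$\ln(1-\zeta t)-\ln(1-t),$$
where $\zeta$ ranges over the $2M-1$ distinct points among $\zeta_k,\bar\zeta_k$, $1\le k\le M$. Analytic continuation around $1/\zeta$ adds $2\pi\i$ to one of these functions and leaves the others unchanged. A polynomial relation would therefore hold, for each $t$, on a translate of $(2\pi\iota\mathbb Z)^{2M-1}$. It must then be the zero polynomial.

Apply this to one column of $Y$ at a time. We obtain $(a,Y)$ with $\Pi(a,Y)\ne0$ such that the $j$th column of $Y$ begins with $\varphi(a_j)$, for every $j$. The $d$ kernel vectors then satisfy (10). $\blacksquare$

*PROOF OF THEOREM 2.* (i) Suppose $S$ and $\tilde S$ have equal band averages. Because $S(-f)=\overline{S(f)}$, they also have equal averages on the $M$ reflected bands. For $v\in\mathbb C^N$, the real function $v^H(S-\tilde S)v$ therefore has at least $2M$ zeros in a period.

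Multiplying it by $\det S^{-1}\det\tilde S^{-1}$ gives a trigonometric polynomial of degree at most $(2N-1)L$. This must vanish identically if $M>(2N-1)L$. Hence $S=\tilde S$.

(ii) The case $M\le L$ was treated in Appendix B. The other condition says that $d\le m(p-1)$. Apply Lemma 2 to the vector of Lemma 4, with scalar $\Theta=\theta$. Put the first $d$ channels in nodes $1,\dots,p-1$ and the last in node $p$. Let all remaining channels be independent white noise. By (9), node $p$ is isolated exactly when $\theta=0$, while the band averages do not depend on $\theta$.

Since $L-1\ge L/2$ and $m(p-1)\ge N/2$, we obtain
$$M^*\ge\max\{L,\ L(N/2-1)/4\}\ge LN/10.$$
The upper bound in (3) follows from (i).

(iii) Apply Lemma 2 with a $p\times p$ matrix $\Theta$. Give each node one group of $d$ channels and one of the last $p$ channels, and pad with white noise. For $\Theta=0$ the graph is empty. For $\Theta=\mathbf 1\mathbf 1^\top/(2p)$ we have $Q=I+\mathbf 1\mathbf 1^\top/(3p)$, so the graph is complete.

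For the last claim, give each node $s$ independent groups with PSD $P^{-1}$ and $s$ independent white channels. For each desired edge, couple an unused group at one endpoint to an unused white channel at the other, using $\theta=1/2$. This produces exactly the desired graph and changes no band average. $\blacksquare$

*PROOF OF THEOREM 3.* The space $\mathcal W+z\mathcal W$ is finite-dimensional. By uniqueness of Fourier coefficients, there is an integer $E$ such that none of its nonzero members annihilates all $z^j$ with $|j|<E$. Put $D=2E$ and $q=z^E$, and let
$$\mathcal N=\Big\{u\in\mathcal P_D:\ \int z^{1-E}u\,w\,df=0\ \text{ for all }w\in\mathcal W\Big\}.$$
Since $\mathcal W$ is closed under $w\mapsto\overline{w(-\cdot)}$, the complex solutions of these conditions are spanned by the real ones. So we may check fullness over $\mathbb C$.

Let a linear functional $\mu$ on $\mathcal P_{D+L-1}$ annihilate $z^i\mathcal N$ for all $0\le i<L$. Then there are $v_i\in\mathcal W$ with
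$$\mu(z^iu)=\int z^{1-E}u\,v_i\,df\qquad(u\in\mathcal P_D).$$
For $i<L-1$, it follows that $v_{i+1}-zv_i$ annihilates every $z^j$ with $|j|<E$, so it is zero. Thus $z^iv_0\in\mathcal W$ for all $i<L$. The hypothesis gives $v_0=0$, and hence $\mu=0$. So $\mathcal N$ is full.

Lemma 3 now gives an admissible $g$ with $\int w_kg\,df=0$ for all $k$. As the windows are real, also $\int w_kg^H\,df=0$. Conclude as in Theorem 2(ii). $\blacksquare$

### D. PROOF OF THEOREM 4

*Part (i).* Let $\Lambda=\Lambda(S)$, and let $\delta$ be the largest band width. Suppose $\tilde S\ne S$ has the same band averages. Put $\Delta=\tilde S^{-1}-S^{-1}$, and define
$$|X|_f=\|S(f)^{1/2}XS(f)^{1/2}\|_F.$$
By conjugate symmetry, $|\Delta(f)|_f$ attains its maximum $\rho>0$ at some $f_0$ in the closure of a band $I$. By (4),
$$|\Delta(f_0+t)|_{f_0}\le\rho(1+\Lambda|t|)^4\qquad(t\in\mathbb R).$$
The entire function $\Delta(f_0+t)\big(\sin(\Lambda t)/(\Lambda t)\big)^4$ is thus bounded by $16\rho$ on the real line. Its exponential type is at most $2\pi L+4\Lambda\le11\Lambda$.

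An entire function of type $\tau$ that is bounded by $b$ on the real line is bounded by $be^{\tau|\operatorname{Im}t|}$ everywhere [18, Ch. 6]. Hence $|\Delta(f_0+t)|_{f_0}\le C\rho$ on the circle $|t|=1/\Lambda$. Cauchy's estimates give
$$\Delta(f_0+t)=\sum_{j\ge0}\Delta_jt^j,\qquad|\Delta_0|_{f_0}=\rho,\qquad|\Delta_j|_{f_0}\le C\rho\Lambda^j.$$

On matrix functions over $I$, use the inner product
$$\langle X,Y\rangle_I=\frac1{|I|}\int_I\operatorname{tr}(X^H\tilde SYS)\,df.$$
Since $\tilde S\Delta S=S-\tilde S$ has zero average on $I$, we have $\langle\Delta_0,\Delta\rangle_I=0$. Therefore $\|\Delta_0\|_I\le\|\Delta-\Delta_0\|_I$.

Put $\gamma=(1+\Lambda\delta)^4$. On $I$, the matrix $S(f)$ lies between $\gamma^{-1}S(f_0)$ and $\gamma S(f_0)$. So does the average of $\tilde S$, because it equals the average of $S$. For every *constant* matrix $X$, this gives
$$\gamma^{-1}|X|_{f_0}\le\|X\|_I\le\gamma|X|_{f_0}.$$
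Applying these bounds to each $\Delta_j$ yields
$$\gamma^{-1}\rho\le C\gamma\rho\sum_{j\ge1}(\Lambda\delta)^j.$$
This is impossible when $\Lambda\delta$ is below an absolute constant.

To bound $\Lambda$, write $S^{-1}=F^HF$ with $F=\Sigma_w^{-1/2}(I-\sum_jA_jz^j)$. Bernstein's inequality gives $\|dF/df\|\le2\pi L\beta_{\min}^{-1/2}$. Also $\|v\|\le\beta_{\max}^{1/2}\|F(f)v\|$. Thus
$$\|F(f')v\|\le\big(1+2\pi L\sqrt\kappa\,|f-f'|\big)\|F(f)v\|,$$
which implies (4) with $\Lambda=2\pi L\sqrt\kappa$.

*Part (ii).* Put $J=2M$, $\ell=\lfloor L/2\rfloor$ and $d=\lceil J/\ell\rceil$. For $0\le i\le d$ define
$$s_i=(i-1)\ell-J,\qquad g_i=z\frac d{dz}\big[z^{s_i}(z^J-1)\big].$$
Since $z^J=1$ at every band edge, each $g_i$ integrates to zero over every band.

For $x\in\mathbb C^{d+1}$ put $v_i=z^{-s_i}x_i$. Let $a_-(s)$ be the affine function through $(s_0,v_0)$ and $(s_1,v_1)$. Let $a_+(s)$ be the one through $(s_{d-1},v_{d-1})$ and $(s_d,v_d)$. Define $B(z)x$ to have entries
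$$z^{s_{i+1}}(v_{i-1}-2v_i+v_{i+1})\quad(1\le i<d),\qquad d^{-3/2}z^{-J}a_-(0),\qquad d^{-3/2}a_+(-J).$$
Because $-\ell\le s_d<0$, this is a real polynomial matrix of degree at most $2\ell\le L$.

For $x=g$ we have $v_i=(s_i+J)z^J-s_i$, which is affine in $s_i$. The second differences vanish, and the last two entries both equal $d^{-3/2}J$. So $Bg$ is a nonzero constant.

Let $\nabla$ denote the forward difference in $i$, and put
$$\|v\|_*=\|\nabla^2v\|_2+d^{-1/2}\|\nabla v\|_\infty+d^{-3/2}\|v\|_\infty.$$
We claim that
$$c\|v\|_*\le\|Bx\|\le C\|v\|_*.\tag{11}$$
The upper bound holds because each extrapolation spans at most $d$ grid steps.

For the lower bound, write $\beta=\|Bx\|$. Any two first differences of $v$ differ by at most $d^{1/2}\beta$. Hence $|v_1-a_+(s_1)|\le d^{3/2}\beta$, and so $|v_1|\le2d^{3/2}\beta$. Together with $|a_-(0)|\le d^{3/2}\beta$, this gives $|v_1-v_0|\le Cd^{1/2}\beta$. The bounds on all first differences and all values follow, which proves (11).

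In particular, $cd^{-2}\|x\|\le\|Bx\|\le C\|x\|$. So $g$ is admissible. Take $S=S_0$ and $\tilde S=S_{1/2}$ from Lemma 2. Since $\frac12S_0\preceq S_{1/2}\preceq\frac32S_0$, both have $\kappa\le Cd^4$.

The graph of $S$ joins only channels $i,j$ with $|i-j|\le2$, and leaves the added white channel isolated. By (9), passing to $\tilde S$ connects that channel. It affects only edges among that channel and channels $0,1,d-1,d$. The maximum degree is therefore at most six.

It remains to bound $\Lambda(S)$. The norm $\|Bx\|$ depends on $(z,x)$ only through $v$. Shifting $f$ by $t$ replaces $v_i$ by $(1+\eta_i)v_i$, where $\eta_i=e^{\iota2\pi ts_i}-1$. With $u=J|t|$,
$$\|\eta\|_\infty\le Cu,\qquad\|\nabla\eta\|_\infty\le Cu/d,\qquad\|\nabla^2\eta\|_\infty\le Cu^2/d^2.$$
The discrete product rule gives $\|\eta v\|_*\le C(u+u^2)\|v\|_*$. By (11), the shift multiplies $\|Bx\|$ by at most $(1+Cu)^2$. This is (4) with $\Lambda\le CM$. $\blacksquare$
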